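\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remarkk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nproof}{\noindent{\bf Proof:\ }}
\newcommand{\nqed}{\hspace*{\fill}$\square$\bigskip}

\begin{document}

\title[Causal transference plans on the Brownian sheet]{Causal transference plans on the Brownian sheet, and the limits of the entropy formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

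\maketitle

\noindent{\bf Abstract: }{\small The causal Monge-Kantorovich problem from the Wiener measure, with Cameron-Martin cost, has value twice the relative entropy. We show how this fails for the Brownian sheet with $N\geq2$ parameters, causality being required on all lower sets of $[0,1]^N$. Every target with a bounded density, other than the law of the sheet itself, has infinite cost. For any target, all causal plans of finite cost have the same cost, which is a linear function of the second moments of the target. If an error in total variation is allowed, there is a second threshold: the targets of finite cost approximate every absolutely continuous law if and only if $N\leq 2$. For the Gaussian target obtained by reducing the variance of the terminal value, the least cost of a small error $\eps$ lies between $\exp(c\eps^{-2})$ and $\exp(C\eps^{-2})$ when $N=2$, and is infinite when $N\geq3$.}

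\section*{{}}

A transference plan is \textit{causal} when the past of its output can be sampled from the past of its input. Lassalle \cite{LAS} introduced optimal transport under this constraint. Building on F\"ollmer \cite{F1}, he proved that the Wiener measure $\mu$ satisfies
\begin{equation}\label{entro}
P_{\mu,\nu}:=\inf\left\{\int |x-y|_H^2\,d\gamma(x,y)\ \middle|\ \gamma\in\Pi_c(\mu,\nu)\right\}=2\mathcal H(\nu|\mu)
\end{equation}
for every law $\nu$ (Lemma~5 of \cite{LAS}). Here $\Pi_c(\mu,\nu)$ is the set of causal plans, $|\cdot|_H$ is the Cameron-Martin norm, and $\mathcal H$ is the relative entropy. From (\ref{entro}) he derived Talagrand's inequality, and a description of weak solutions of stochastic differential equations as optimal plans.

The introduction of \cite{LAS} points out that the compactness, attainment and duality results of that paper do not need time to be totally ordered. We ask how much of (\ref{entro}) and of its consequences extends in the same way. The natural test is the \textit{Brownian sheet} on $[0,1]^N$, whose possible pasts are the lower sets of the cube. From now on $\mu$ is its law, and $P_{\mu,\nu}$ is the infimum in (\ref{entro}). A causal plan of finite cost is then the joint law of a sheet $B$ and of $X=B+\int u$, where the drift $u$ does not anticipate the noise. The drift may use additional randomness, and need not be observable from $X$.

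The paper has two parts. The first (Sections~\ref{s2} and \ref{s3}) concerns exact targets, for $N\geq2$. Theorem~\ref{thmbounded} shows that if $X$ has a \textit{bounded density} with respect to $\mu$, then almost surely either $X=B$ or $X-B$ is not absolutely continuous. No moment condition is assumed. In particular
\[
\nu\neq\mu,\quad \frac{d\nu}{d\mu}\in L^\infty(\mu)\qquad\Longrightarrow\qquad P_{\mu,\nu}=+\infty .
\]
Theorem~\ref{thmcost} shows that when the value is finite there is nothing to optimize: \textit{all causal plans of finite cost have the same cost}, and it can be read from the second moments of $\nu$. It follows that the law of a stochastic differential equation with bounded drift is reached by exactly one plan of finite cost (Corollary~\ref{corsde}). We also solve the problem for all densities which depend only on the terminal value (Corollary~\ref{corend}).

The second part (Sections~\ref{s4} and \ref{s5}) allows an error in \textit{total variation}, and here the plane is critical. For $N=2$, targets of finite cost approximate every $\nu\ll\mu$ (Theorem~\ref{thmdense}). For $N\geq3$ there are sets of positive measure which every drift of finite energy misses with probability close to one (Theorem~\ref{thmsets}). To quantify this, fix $\sigma\in(0,1)$ and let $\nu_\sigma$ be the law with the same bridges as $\mu$ and with terminal value $N(0,\sigma^2)$. Let $P^\eps$ be the least cost of a target within $\eps$ of $\nu_\sigma$. As $\eps\to0$, (\ref{entro}) and Theorem~\ref{thmrate} give
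\[
P^\eps=O(1)\ \ (N=1),\qquad \log P^\eps\asymp\eps^{-2}\ \ (N=2),\qquad P^\eps=+\infty\ \ (N\geq3).
\]

Formula (\ref{entro}) has many relatives and extensions, among them \cite{LEHEC}, \cite{ABZ} and \cite{F2}. Recently Bayraktar and Lim \cite{BL} extended it to laws which are bicausally isomorphic to the Wiener measure. Time is totally ordered in all of these, and also in the variational formula of \cite{BDM} for the sheet, where a single coordinate serves as time. Without causality, Talagrand's inequality holds for the sheet by \cite{FU}. Cheridito and Eckstein \cite{CE} study transport along finite directed graphs, under a different constraint, in which the vertices are randomized independently. The closest earlier work we know is that of Wong and Zakai \cite{WZ}. Their likelihood ratio formulas in the plane contain stochastic integrals over pairs of incomparable points, so that a density is in general not the Girsanov exponential of an adapted drift. This rules out the direct analogue of F\"ollmer's plan. It leaves open the existence of other causal plans, whose drift is hidden from the output. Our lower bounds apply to all causal plans, and to our knowledge the theorems below are new.

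\section{Preliminaries and notation}\label{s1}

\subsection{Framework}
Let $T=[0,1]^N$, with the coordinatewise order, and let $e_1,\dots,e_N$ be the canonical basis of $\R^N$. We denote by $W$ the space of continuous maps $x:z\in T\mapsto x_z\in\R$ which vanish when a coordinate of $z$ vanishes. The rectangular increment of $x$ over a box $Q$ is $x(Q)$, so that $x(T)$ is the terminal value. The law of the Brownian sheet is $\mu$. If $B$ has law $\mu$ and $f\in L^2(T)$, then $B(f)$ is the Wiener integral of $f$.

For $p=1,2$, let $H_p$ be the set of $x\in W$ of the form $x_z=\int_{[0,z]}\dot x$ with $\dot x\in L^p(T)$. The Cameron-Martin space is $H=H_2$, with $|x|_H=\|\dot x\|_2$, and $|x|_H=+\infty$ outside $H$. We write $\iota$ for the element of $H$ with $\dot\iota=1$. Functions on $T$ are extended by zero. The Hilbert-Schmidt norm is $\|\cdot\|_{HS}$, and $\|\nu-\nu'\|_{TV}=\sup_C|\nu(C)-\nu'(C)|$.

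\textit{Throughout, $(B,X)$ are the coordinates of $W\times W$, and $A:=X-B$.} The \textit{cost} of a plan $\gamma$ is $E_\gamma|A|_H^2$.

\subsection{Causal transference plans}
A \textit{lower set} is a closed set $D\subset T$ such that $[0,z]\subset D$ for all $z\in D$. We put $\mathcal B_D=\sigma(x_z,\ z\in D)$. The following is the constraint of \cite{LAS}, in its Yamada-Watanabe form (Lemma~4 there), indexed by lower sets.

\begin{definition}\label{defc}
A probability $\gamma$ on $W\times W$ with marginals $\mu$ and $\nu$ is causal if, for each lower set $D$ and each $C\in\mathcal B_D$, the conditional probability $\gamma(X\in C\,|\,B)$ is almost surely a $\mathcal B_D$-measurable function of $B$. The set of these plans is $\Pi_c(\mu,\nu)$.
\end{definition}

For $N=1$ this is the setting of (\ref{entro}). Given $\gamma$, we use the completed sigma-fields
\[
\G_D=\sigma(B_z,X_z;\ z\in D),\qquad \NN_D=\sigma(B(f);\ f\in L^2(T),\ f=0\text{ on }D).
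\]

\begin{lemma}\label{lemind}
The condition of Definition~\ref{defc} holds for a lower set $D$ if and only if $\G_D$ and $\NN_D$ are independent.
\end{lemma}
\nproof Inside the cube, the boundary of $D$ meets each line of direction $(1,\dots,1)$ at most once, so it is negligible. Hence the functions $1_{[0,z]}$, $z\in D$, span a dense subspace of $L^2(D)$. Up to null sets, $\sigma(B)$ is therefore generated by the independent sigma-fields $\sigma(B|_D)$ and $\NN_D$. The condition says that $\G_D$ and $\NN_D$ are conditionally independent given $\sigma(B|_D)$. Since $\sigma(B|_D)\subset\G_D$ is independent of $\NN_D$, this is equivalent to their independence. \nqed

Thus causality is the usual requirement of multiparameter stochastic calculus (compare \cite{CW}): $B$ remains a white noise with respect to the information generated by $(B,X)$.

\subsection{Cells}
For $n$ a power of $2$, the \textit{cells} are the cubes $\prod_k((i_k-1)/n,i_k/n]$ with $i\in\mathbb Z^N$. We set $x(Q)=0$ for cells outside $T$, and
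\[
\nabla_nx:=n^N\sum_Qx(Q)1_Q .
\]
If $x\in H_p$, then $\|\nabla_nx\|_p\leq\|\dot x\|_p$ and $\nabla_nx\to\dot x$ in $L^p$. The translates of $\nabla_nx$ by vectors of size $O(1/n)$ have the same limit.

\section{Targets with a bounded density}\label{s2}

The cells of an antidiagonal are pairwise incomparable, so the drift in one of them cannot react to the noise in the others. We test the density of $X$ by tilting the noise in all these cells at once. The tilted measures become singular as the mesh decreases, and the drifts in different cells may be strongly dependent. Lemma~\ref{lemtilt} shows that causality nevertheless transfers tail bounds to the tilted measure, with constants independent of the number of cells.

\subsection{A finite dimensional obstruction}
Consider, under a probability $P$, a sigma-field $\G$ and real random variables $(a_i,b_i)_{i\leq m}$. We assume that the $b_i$ are independent standard Gaussian variables, and that
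\begin{equation}\label{NS}
(b_i)_{i\notin J}\ \text{ is independent of }\ \G\vee\sigma(a_i,b_i;\ i\in J),\quad\text{for all }J\subset\{1,\dots,m\}.
\end{equation}
This is a form of the no-signalling condition of quantum information theory \cite{PR}.

\begin{lemma}\label{lemtilt}
Let $k\geq2$ be an integer, let $g:\R\to[0,k]$ be Borel with $Eg(b_1)=1$, and let $P'=\prod_ig(b_i)\cdot P$. If each $Y_i\geq0$ is $\G\vee\sigma(a_i,b_i)$-measurable, then for all $\eps>0$
\[
P'\Big(\sum_iY_i>k\eps\Big)\leq k\,P\Big(\sum_iY_i>\eps\Big).
\]
\end{lemma}
\nproof Put $F_J=\{\sum_{i\in J}Y_i>\eps\}$ and $w_J=k^{-|J|}(1-1/k)^{m-|J|}$. By (\ref{NS}),
\[
w_JP'(F_J)=w_JE\Big[1_{F_J}\prod_{i\in J}g(b_i)\Big]=E\Big[1_{F_J}\prod_{i\in J}\frac{g(b_i)}k\prod_{i\notin J}\Big(1-\frac{g(b_i)}k\Big)\Big].
\]
The last products are non-negative, and their sum over $J$ is one. Hence $\sum_Jw_JP'(F_J)\leq P(\sum_iY_i>\eps)$. Now colour the indices independently and uniformly with $k$ colours. Each colour class has law $(w_J)$. If $\sum_iY_i>k\eps$, then $F_J$ occurs for at least one class $J$. A union bound concludes. \nqed

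\begin{lemma}\label{lemobs}
Given $M\geq1$ and $p,c>0$, there is $\eps\in(0,1)$, independent of $m$, with the following property. Assume that the law of $(a_i+b_i)_{i\leq m}$ is at most $M$ times the standard Gaussian law. Then, for all $\G$-measurable variables $\hat a_i$, the event
\[
F=\Big\{\sum_i\hat a_i\geq c,\quad \sum_i\hat a_i^2\leq\eps,\quad P\Big(\sum_i|a_i-\hat a_i|>\eps\ \Big|\ \G\Big)\leq\eps\Big\}
\]
has probability less than $p$.
\end{lemma}
\nproof Let $g$ be the sum of $1/2$ and of a smooth non-negative function with compact support, with $Eg(b_1)=1$. By placing this support far to the right, we make $R:=E[b_1g(b_1)]$ so large that $pe^{Rc-1}>2M$. Put $\ell=\log g$. Choose $K$ and an integer $k\geq2$ with $|\ell'|,|\ell''|\leq K$ and $g\leq k$. Finally choose $\eps$ with
\[
K(1+k)\eps\leq1/2,\qquad(4K^2+k)\eps\leq p/2 .
\]
The probability $P'$ of Lemma~\ref{lemtilt} agrees with $P$ on $\G$. Under $P'$ the $b_i$ are independent of each other and of $\G$, and $E'\ell'(b_i)=Eg'(b_1)=R$. By Taylor's formula,
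\begin{align*}
S&:=\sum_i\big(\ell(b_i+a_i)-\ell(b_i)\big)\\
&\geq R\sum_i\hat a_i+\sum_i\hat a_i(\ell'(b_i)-R)-K\sum_i\hat a_i^2-K\sum_i|a_i-\hat a_i| .
\end{align*}
Under $P'$ and given $\G$, the second sum is centered, and its variance on $F$ is at most $K^2\eps$. So the event that $F$ occurs and this sum is below $-1/2$ has $P'$-probability at most $4K^2\eps$. Lemma~\ref{lemtilt}, with $Y_i=1_F|a_i-\hat a_i|$, gives $P'(F\cap\{\sum_i|a_i-\hat a_i|>k\eps\})\leq k\eps$. If $P(F)\geq p$, it follows that $P'(S\geq Rc-1)\geq p/2$. Then
\[
M\geq E\prod_ig(a_i+b_i)=E'e^S\geq\tfrac p2e^{Rc-1}>M,
\]
a contradiction. \nqed

\subsection{Application to the sheet}

\begin{theorem}\label{thmbounded}
Let $N\geq2$, and let $\nu$ have a bounded density with respect to $\mu$. Every $\gamma\in\Pi_c(\mu,\nu)$ satisfies
\[
\gamma\big(X-B\in H_1\setminus\{0\}\big)=0 .
\]
In particular, $P_{\mu,\nu}=+\infty$ unless $\nu=\mu$.
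\end{theorem}
\nproof Let $\nu\leq M\mu$. For $N\geq 3$ and $y\in(0,1]^{N-2}$, define $x^y_{(s,t)}=(y_1\cdots y_{N-2})^{-1/2}x_{(s,t,y)}$. Lemma~\ref{lemind}, applied to the sets $D\times[0,y]$, shows that $(B^y,X^y)$ satisfies the assumptions of the theorem with two parameters. If $A\in H_1\setminus\{0\}$, the same is true of $A^y$ for some rational $y$. So we may assume $N=2$.

Suppose that the conclusion fails. After replacing $(B,X)$ by $(-B,-X)$ if necessary, we find a dyadic point $z$ and numbers $c,\eta>0$ such that
\[
\Omega_0=\Big\{A\in H_1,\quad A_z>4c,\quad \int_U|\dot A|\leq c\ \text{ for all Borel $U$ of area at most }\eta\Big\}
\]
has positive probability. Put $p=\eta\gamma(\Omega_0)/4$, and take $\eps$ from Lemma~\ref{lemobs}.

Let $n$ be so large that $z$ is on the grid. For $2\leq j\leq2n$, the \textit{level} $\mathcal L_j$ consists of the cells in $[0,z]$ with $i_1+i_2=j$. Let $D_j$ be the closure of the union of the levels up to $j$, with $D_1=\emptyset$. Set
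\[
a_Q=nA(Q),\qquad b_Q=nB(Q),\qquad\hat a_Q=nA(Q-e_1/n).
\]
Adding to $D_{j-1}$ the closures of any cells of $\mathcal L_j$ gives a lower set. By Lemma~\ref{lemind}, the family $(a_Q,b_Q)_{Q\in\mathcal L_j}$ satisfies (\ref{NS}) with $\G=\G_{D_{j-1}}$. The $\hat a_Q$ are measurable for this sigma-field, and the law of $(a_Q+b_Q)$ is at most $M$ times the Gaussian law. So the event $F_j$ which Lemma~\ref{lemobs} associates with level $j$ satisfies $\gamma(F_j)<p$.

We now count, on $\Omega_0$, the levels which meet each of the three conditions defining $F_j$. Write $u_n=\nabla_nA$ and $\hat u_n=u_n(\cdot-e_1/n)$. On $\Omega_0$ both converge to $\dot A$ in $L^1$.

First, $n^{-1}\sum_j\sum_{\mathcal L_j}\hat a_Q=\int_{[0,z]}\hat u_n\to A_z>4c$. The levels with $\sum_{\mathcal L_j}\hat a_Q<c$ contribute at most $2c$ to this quantity. Each level has area at most $1/n$, so any family of at most $\eta n$ levels contributes at most $c$. Hence, for large $n$, more than $\eta n$ levels satisfy the first condition.

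Second, by uniform integrability,
\[
\frac1n\sum_j\sum_{\mathcal L_j}\min(\hat a_Q^2,|\hat a_Q|)\leq\int\min(\hat u_n^2/n,|\hat u_n|)\to0 .
\]
As $\eps<1$, a level with $\sum\hat a_Q^2>\eps$ has $\sum\min(\hat a_Q^2,|\hat a_Q|)>\eps$. So the second condition fails for $o(n)$ levels.

Third, let $\Delta_j=\sum_{\mathcal L_j}|a_Q-\hat a_Q|$. Since $n^{-1}\sum_j\Delta_j\leq\|u_n-\hat u_n\|_1\to0$, only $o(n)$ levels have $\Delta_j>\eps$. The variables
\[
d_j=1_{\{\Delta_j>\eps\}}-\gamma(\Delta_j>\eps\,|\,\G_{D_{j-1}})
\]
are martingale differences bounded by one. Thus $E(n^{-1}\sum_jd_j)^2\leq2/n$, and $n^{-1}\sum_jd_j\to0$ almost surely along the powers of $2$. Almost surely on $\Omega_0$, the third condition therefore fails for $o(n)$ levels.

By Fatou's lemma, $\liminf_nn^{-1}\sum_j\gamma(F_j)\geq\eta\gamma(\Omega_0)=4p$. But there are fewer than $2n$ levels, and $\gamma(F_j)<p$ for each. This is a contradiction. \nqed

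\begin{remarkk}
Boundedness cannot be replaced by membership of every $L^p(\mu)$, $p<\infty$, as translations by elements of $H$ show. For $\nu=\mu$, the theorem says that no integrable causal drift can be hidden in a Brownian sheet. This is false for $N=1$, since $B_t-\int_0^tB_s\,ds/s$ is a Brownian motion \cite{JY}.
\end{remarkk}

\begin{remarkk}\label{remboxes}
One could index time by points, and impose Definition~\ref{defc} only for $D=[0,z]$. The conclusion $P_{\mu,\nu}=+\infty$ holds for this weaker constraint too. As before we take $N=2$ and $\nu\leq M\mu$, and we now assume that $\gamma$ has finite cost. Fix a dyadic box $U=(z,z']$ and $F\in\G_{[0,z]}$ with $\gamma(F)>0$. On each level of the cells of $U$, define $P'$ and $S$ as in Lemma~\ref{lemobs}, where $R$ may now be large of either sign. Jensen's inequality gives $E'[1_FS]\leq\gamma(F)\log(M/\gamma(F))$. Causality at the upper corners of $Q$ and of $Q-e_1/n$ shows that the contribution of $Q$ to $E'[1_FS]$ is
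\[
E\big[1_Fg(b_Q)(\ell(b_Q+a_Q)-\ell(b_Q))\big]\geq RE[1_F\hat a_Q]-kKE\big[\hat a_Q^2+|a_Q-\hat a_Q|\big].
\]
Summing over the levels, dividing by $n$ and letting $n\to\infty$, we get $RE[1_FA(U)]\leq2\gamma(F)\log(M/\gamma(F))$. Hence $E[A(U)|\G_{[0,z]}]=0$, and
\[
E|A|_H^2=\lim_nn^2\sum_QE\big[A(Q-(e_1+e_2)/n)A(Q)\big]=0.
\]
\end{remarkk}

\section{Rigidity of the cost}\label{s3}

When $N\geq2$, each cell has an incomparable neighbour. The product of the increments of $X$ over two such cells has the same mean as the corresponding product for the drift. As the mesh decreases, these means recover the cost. Only the lower sets $[0,z]$ are needed for this, so the results of this section also hold for the weaker constraint of Remark~\ref{remboxes}.

\subsection{The cost is determined by the target}
For a cell $Q$ of side $1/n$, put $Q^*=Q+(e_1-e_2)/n$.

\begin{theorem}\label{thmcost}
Let $N\geq2$, and let $\nu$ be any probability on $W$. Every $\gamma\in\Pi_c(\mu,\nu)$ of finite cost satisfies
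\begin{equation}\label{trace}
E_\gamma|X-B|_H^2=\lim_n\ n^N\sum_Q\int_Wx(Q)\,x(Q^*)\,d\nu(x).
\end{equation}
In particular, every causal plan of finite cost is optimal.
\end{theorem}
\nproof Let $Y$ be an $H$-valued variable with $E|Y|_H^2<\infty$, such that each $Y_z$ is $\G_{[0,z]}$-measurable. The sum $n^N\sum_QY(Q)A(Q^*)$ is the scalar product of $\nabla_nY$ with a translate of $\nabla_nA$. It converges to $\la Y,A\ra_H$ and is dominated by $|Y|_H|A|_H$. If $z$ is the upper corner of $Q$, then $Q^*$ is disjoint from $[0,z]$, so $E[Y(Q)B(Q^*)]=0$ by Lemma~\ref{lemind}. Therefore
\begin{equation}\label{polar}
E\la Y,A\ra_H=\lim_nn^N\sum_QE[Y(Q)X(Q^*)].
\end{equation}
Exchanging the roles of the two cells gives $E[B(Q)X(Q^*)]=0$. Taking $Y=A$ in (\ref{polar}) now yields (\ref{trace}). \nqed

\subsection{Stochastic differential equations}
Let $v:T\times W\to\R$ be bounded and Borel, with $v_z$ measurable for $\mathcal B_{[0,z]}$. Set $V(x)_z=\int_{[0,z]}v_\zeta(x)d\zeta$, and consider the equation
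\begin{equation}\label{sde}
X=B+V(X).
\end{equation}
Let $\nu=\exp(\int v\,dx-\frac12\int v^2)\mu$, and let $\gamma_\star$ be the law of $(x-V(x),x)$ under $\nu$. Apply Girsanov's theorem in the one-parameter filtration $t\mapsto\mathcal B_{D\cup\{z_1\leq t\}}$. It shows that, outside a lower set $D$, the increments of $x-V(x)$ form a white noise independent of $\mathcal B_D$. So $\gamma_\star\in\Pi_c(\mu,\nu)$. This is the usual weak solution of (\ref{sde}), and its cost is $E_\nu\int v^2=2\mathcal H(\nu|\mu)$. It is \textit{strong} if $X$ is $\gamma_\star$-almost surely a function of $B$. As in \cite{LAS}, the \textit{causal Monge problem} restricts the infimum in (\ref{entro}) to plans carried by graphs of maps.

\begin{corollary}\label{corsde}
For $N\geq2$, $\gamma_\star$ is the only element of $\Pi_c(\mu,\nu)$ of finite cost. The causal Monge problem has value $2\mathcal H(\nu|\mu)$ if the solution is strong, and $+\infty$ otherwise.
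\end{corollary}
\nproof Let $\gamma\in\Pi_c(\mu,\nu)$ have finite cost. By (\ref{trace}), and by (\ref{polar}) with $Y=V(X)$, the three terms in the expansion of $E_\gamma|A-V(X)|_H^2$ depend only on $\nu$. This quantity vanishes for $\gamma_\star$, hence also for $\gamma$. Thus $B=X-V(X)$ under $\gamma$, and $\gamma=\gamma_\star$. \nqed

\begin{example}
The infinite value occurs, as one sees by placing Tsirelson's drift \cite{TSI} along the diagonal. Let $C_k=(2^{-k-1},2^{-k}]^N$ for $k\geq0$. On $C_k$, let $v$ be the fractional part of $x(C_{k+1})/|C_{k+1}|$, and let $v=0$ elsewhere. Put $\chi_k=e^{2\pi iX(C_k)/|C_k|}$ and $\beta_k=e^{2\pi iB(C_k)/|C_k|}$. Then $\chi_k=\beta_k\chi_{k+1}$, with independent factors, so $|E\chi_k|\leq|E\beta_k|\to0$. Hence
\[
E[\chi_0\,|\,\NN_{[0,2^{-k}]^N}]=\beta_0\cdots\beta_{k-1}E\chi_k\to0 .
\]
So $E[\chi_0|B]=0$, and the solution is not strong.
\end{example}

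\subsection{Densities which depend on the terminal value}

\begin{corollary}\label{corend}
Let $N\geq2$, and let $\nu$ have a density which is a function of $x(T)$. Then $P_{\mu,\nu}<\infty$ if and only if the law of $x(T)$ under $\nu$ is $N(0,1)*\rho$, for a probability $\rho$ with a finite second moment. In that case the only causal plan of finite cost is given by $X=B+\theta\iota$, with $\theta$ of law $\rho$ and independent of $B$, and $P_{\mu,\nu}=E\theta^2$.
\end{corollary}
\nproof Such a plan is causal. By the Cameron-Martin formula, the density of its target is a function of $x(T)$. This proves sufficiency.

Conversely, let $\gamma$ have finite cost, and put $c=E X(T)^2-1$. The bridge $X-X(T)\iota$ is independent of $X(T)$ and has the same law as under $\mu$. Hence $E[X(Q)X(Q')]=c|Q||Q'|$ for disjoint boxes. View $\dot A$ as a square integrable map $z\mapsto u_z\in L^2(\gamma)$, and let $T_0$ be the set of its Lebesgue points in the interior of $T$. For small boxes around two incomparable points $z,z'\in T_0$, Lemma~\ref{lemind} gives $E[A(Q)A(Q')]=E[X(Q)X(Q')]$. So $E[u_zu_{z'}]=c$.

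The points incomparable with $z$ have positive density at $z$. We may thus let $z'$ tend to $z$ among them with $u_{z'}\to u_z$, and obtain $Eu_z^2=c$. It follows that $u_z=u_{z'}$ for incomparable points of $T_0$. Any two points of $T_0$ are incomparable with a third one, taken near the vertex $e_1$. So $u_z$ is a single random variable $\theta$. Since $\theta=A_z/\iota_z$ is independent of $\NN_{[0,z]}$ for every interior $z$, it is independent of $B$. Its law is determined by that of $X(T)=B(T)+\theta$. \nqed

\section{Lower bounds in total variation}\label{s4}

The preceding obstructions say nothing about laws close to a given target. Here we construct a quadratic functional which causal drifts can hardly decrease. Each direction of time provides a quadratic form with this property, but these forms are not Hilbert-Schmidt. Their average over directions is Hilbert-Schmidt when $N\geq3$. For $N=2$ a cutoff is needed, at a logarithmic price.

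\subsection{A quadratic functional}
We take $\delta\in(0,1/8]$ if $N=2$, and $\delta=0$ if $N\geq3$. Write $z=(s,y)$ with $y\in[0,1]^{N-1}$, and let $|y|$ be the maximum norm. For $\theta\in[0,1]^{N-1}$ put $\tau_\theta(z)=s+\theta\cdot y$. The sets $\{\tau_\theta\leq t\}$ are lower sets. Define operators on $L^2(T)$ by
\[
G_\theta f(s,y)=\int_{|y-y'|>\delta}f\big(s+\theta\cdot(y-y'),y'\big)\,dy',\qquad G=\int_{[0,1]^{N-1}}G_\theta\,d\theta .
\]

\begin{lemma}\label{lemG}
These operators are symmetric, with norm at most one. Moreover:
\begin{enumerate}[(i)]
\item $\|G_\theta f\|_2^2\leq\la f,G_\theta f\ra+4\delta\|f\|_2^2$ for all $f\in L^2(T)$, and $\la1,G1\ra\geq1/(2N)$;
\item $\|G\|_{HS}^2\leq2\log(1/\delta)$ if $N=2$, and $\|G\|_{HS}^2\leq4$ if $N\geq3$;
\item if $N\geq3$, then $G\geq0$ and $\tr G=+\infty$.
\end{enumerate}
\end{lemma}
\nproof On each slice $\{\tau_\theta=t\}$, $G_\theta$ acts as a compression of the operator on $L^2([0,1]^{N-1})$ with kernel $1_{\{|y-y'|>\delta\}}$. The latter has norm at most one, and is within $2\delta$ of the projection on constants. So $G_\theta$ is symmetric with spectrum in $[-2\delta,1]$, and on this interval $t^2\leq t+4\delta$. Let $\rho_\theta$ be the density of $\tau_\theta$ under the Lebesgue measure of $T$. It is supported in $[0,N]$, so $\la1,G_\theta1\ra\geq\int\rho_\theta^2-2\delta\geq1/N-2\delta$. This proves (i).

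The kernel of $G$ is $1_{\{|y-y'|>\delta\}}p_{y-y'}(s'-s)$, where $p_w$ is the density of $\theta\cdot w$ for uniform $\theta$. Since $p_w\leq1/|w|$,
\[
\|G\|_{HS}^2\leq\iint_{|y-y'|>\delta}\frac{dy\,dy'}{|y-y'|}.
\]
This gives (ii) for $N=2$. For $N\geq3$, the set $\{|y-y'|\leq r\}$ has measure at most $\min(1,4r^2)$, so the integral is at most $\int_0^\infty\min(1,4t^{-2})dt=4$.

If $\delta=0$, then $G_\theta\geq0$, and $G_\theta$ acts on functions of $\tau_\theta$ as multiplication by $\rho_\theta\circ\tau_\theta$. It is therefore not compact, and $\tr G=\int\tr G_\theta\,d\theta=+\infty$. \nqed

Write $G=\sum_j\lambda_j\varphi_j\otimes\varphi_j$ with orthonormal $\varphi_j$, and put $x(\varphi_j)=\lim_n\la\nabla_nx,\varphi_j\ra$. Let $W_0$ be the Borel set of $x$ for which all these limits exist and the series
\[
q(x)=\sum_j\lambda_j\big(x(\varphi_j)^2-1\big),\qquad\Gamma(x)=\sum_j\lambda_jx(\varphi_j)\varphi_j
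\]
converge, in $\R$ and in $L^2(T)$ respectively. Set $q=0$ outside $W_0$. By martingale convergence, $\mu(W_0)=1$ and $\|q\|_{L^2(\mu)}=\sqrt2\|G\|_{HS}$. For each $f\in L^2(T)$ we have $\la\Gamma(B),f\ra=B(Gf)$ almost surely. Finally $W_0+H=W_0$, and
\begin{equation}\label{qshift}
q(x+h)-q(x)=2\la\Gamma(x),\dot h\ra+\la\dot h,G\dot h\ra,\qquad x\in W_0,\ h\in H.
\end{equation}

\begin{lemma}\label{lemexp}
Every causal plan with first marginal $\mu$ satisfies
\[
E\Big[1_{\{A\in H\}}\exp\Big(-\tfrac12\big(q(X)-q(B)\big)-2\delta|A|_H^2\Big)\Big]\leq1 .
\]
\end{lemma}
\nproof For a cell $Q\subset T$ with lower corner $z_Q$, put $c_Q=n^NA(Q-(1,\dots,1)/n)$. This variable is $\G_{[0,z_Q]}$-measurable. Let $u_n=\sum_Qc_Q1_Q$, and fix $\theta$. By Lemma~\ref{lemind}, the processes
\[
M_t^Q=B\big(1_{\{\tau_\theta\leq t\}}G_\theta1_Q\big),\qquad 0\leq t\leq N,
\]
have versions which are continuous Gaussian martingales in the filtration $(\G_{\{\tau_\theta\leq t\}})$. As $G_\theta$ acts within slices, $M^Q$ vanishes up to time $\tau_\theta(z_Q)$, and $c_Q$ is known at that time. So $\sum_Qc_QM^Q$ is a continuous local martingale, with final bracket $\|G_\theta u_n\|_2^2$. The exponential supermartingale and Lemma~\ref{lemG}(i) give
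\[
E\exp\Big(-\sum_Qc_QB(G_\theta1_Q)-\tfrac12\la u_n,G_\theta u_n\ra-2\delta\|u_n\|_2^2\Big)\leq1 .
\]
We integrate in $\theta$. Jensen's inequality and Fubini's theorem for Wiener integrals yield
\[
E\exp\Big(-\la\Gamma(B),u_n\ra-\tfrac12\la u_n,Gu_n\ra-2\delta\|u_n\|_2^2\Big)\leq1 .
\]
On $\{A\in H\}$, $u_n\to\dot A$ in $L^2(T)$. We conclude by Fatou's lemma and (\ref{qshift}). \nqed

\subsection{Sets which cannot be reached}

\begin{theorem}\label{thmsets}
Let $N\geq3$ and $\eps>0$. There is a Borel set $C\subset W$ with $\mu(C)>0$, such that every causal plan $\gamma$ with first marginal $\mu$ satisfies
\[
\gamma(X\in C,\ X-B\in H)\leq\eps .
\]
In particular, $\|\nu-\mu(\cdot\,|\,C)\|_{TV}\geq1-\eps$ whenever $P_{\mu,\nu}<\infty$.
\end{theorem}
\nproof By Lemma~\ref{lemG}, $\lambda_j\geq0$ and
\[
Ee^{-q(B)/2}=\prod_je^{\lambda_j/2}(1+\lambda_j)^{-1/2}\leq e^{\|G\|_{HS}^2/4}\leq e .
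\]
Lemma~\ref{lemexp} and the Cauchy-Schwarz inequality give $E[1_{\{A\in H\}}e^{-q(X)/4}]\leq e^{1/2}$. So $C=\{q\leq-r\}$ satisfies the required bound for large $r$. Since $\sum_j\lambda_j=\infty$, some partial sum of the series defining $q(B)$ is below $-r$ with positive probability. The remainder is independent of it and centered, hence non-positive with positive probability. Thus $\mu(C)>0$. \nqed

\subsection{Reducing the terminal variance}
For $\sigma\in(0,1)$, let $\nu_\sigma$ be the law of $B-(1-\sigma)B(T)\iota$. Its density is the bounded function $\sigma^{-1}\exp(-\frac12(\sigma^{-2}-1)x(T)^2)$. Put $a=(1-\sigma^2)/(2N)$.

\begin{proposition}\label{proplower}
Let $\gamma\in\Pi_c(\mu,\nu)$ have finite cost $\mathcal E$, and assume $\|\nu-\nu_\sigma\|_{TV}\leq\eps$. If $N\geq3$, then $\eps\geq a^2/1152$. If $N=2$, then
\[
6+2\sqrt{\log\big(16(1+\mathcal E)/a\big)}\ \geq\ \frac{a^2}{128\,\eps}.
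\]
\end{proposition}
\nproof If $N=2$, choose $\delta=a/(16(1+\mathcal E))$. In all cases $4\delta\mathcal E\leq a/4$. Put $L=\|q\|_{L^2(\mu)}+6$ and $b=32L/a$, and let $\phi(t)=\max(-b,\min(t,b))$. We compare the means of $\phi\circ q$ under $\mu$, $\nu_\sigma$ and $\nu$.

By (\ref{qshift}), the variable $Z=q(B-(1-\sigma)B(T)\iota)-q(B)$ equals
\[
-2(1-\sigma)B(T)B(G1)+(1-\sigma)^2\la1,G1\ra B(T)^2 .
\]
Hence $EZ=-(1-\sigma^2)\la1,G1\ra\leq-a$, and $\|Z\|_{L^2}\leq3\sqrt3\leq6$. The Cauchy-Schwarz and Chebyshev inequalities give
\begin{equation}\label{down}
E_{\nu_\sigma}\phi(q)-E_\mu\phi(q)\leq EZ+E\big[|Z|1_{\{|q(B)|+|Z|>b\}}\big]\leq-a+6L/b .
\end{equation}

Next let $Y=q(X)-q(B)+4\delta|A|_H^2$ and $\widetilde Y=2(1-e^{-Y/2})$. Then $\widetilde Y\leq\min(Y,2)$, and $E\widetilde Y\geq0$ by Lemma~\ref{lemexp}. Since $\phi$ is non-decreasing and $1$-Lipschitz,
\begin{align*}
\phi(q(X))&\geq\phi\big(q(B)+\widetilde Y\big)-4\delta|A|_H^2\\
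&\geq\phi(q(B))+\widetilde Y-2\cdot1_{\{|q(B)|+2>b\}}-4\delta|A|_H^2 .
\end{align*}
Therefore
\begin{equation}\label{up}
E_\nu\phi(q)-E_\mu\phi(q)\geq-2L/b-a/4 .
\end{equation}
Subtracting (\ref{down}) from (\ref{up}), we get $2b\eps\geq3a/4-8L/b=a/2$, that is, $L\geq a^2/(128\eps)$. By Lemma~\ref{lemG}(ii), $L\leq9$ if $N\geq3$, and $L\leq6+2\sqrt{\log(1/\delta)}$ if $N=2$. \nqed

\section{Approximation in the plane, and the sharp rate}\label{s5}

We now show that the logarithm in Proposition~\ref{proplower} cannot be improved. We damp the low frequencies of the noise by a causal linear filter, and then add an independent Gaussian drift which brings the covariance up to its prescribed value. An independent drift cannot correct the frequencies which the filter has amplified. In the plane, this excess is controlled by an $H^{1/2}$ seminorm on the line. We make it small with the classical logarithmic cutoff, which expresses that points have zero $H^{1/2}$ capacity.

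\subsection{Notation}
Let $N=2$ and $\hat f(\zeta)=\int e^{-i\zeta\cdot z}f(z)dz$. We write $\Op(\psi)$ for the Fourier multiplier on $L^2(\R^2)$ with bounded symbol $\psi$. All our symbols satisfy $\psi(-\zeta)=\overline{\psi(\zeta)}$, so these operators are real. Let $J:L^2(\R^2)\to L^2(T)$ be the restriction, and $[\psi]=J\Op(\psi)J^*$. By Plancherel's theorem,
\[
\|[\psi]\|_{HS}\leq(2\pi)^{-1}\|\psi\|_2,\qquad\text{and}\qquad\tr[\psi]=(2\pi)^{-2}\textstyle\int\psi\quad\text{if }\psi\geq0 .
\]
A centered Gaussian law on $W$ has \textit{covariance} $\Sigma$ if $E[x(Q)x(Q')]=\la1_Q,\Sigma1_{Q'}\ra$ for all boxes. We then denote it by $\nu_\Sigma$. If $\Sigma\geq\sigma^2\Id$, then
\begin{equation}\label{tv}
\|\nu_{\Sigma'}-\nu_\Sigma\|_{TV}\leq2\sigma^{-2}\|\Sigma'-\Sigma\|_{HS}.
\end{equation}
Indeed, we may assume that the right side is at most one. The eigenvalues $t_j$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ then satisfy $|t_j|\leq1/2$. By the Feldman-H\'ajek theorem (see \cite{BOG}), the relative entropy is $\frac12\sum(t_j-\log(1+t_j))\leq\frac12\sum t_j^2$, and Pinsker's inequality applies.

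\subsection{The construction}

\begin{proposition}\label{propupper}
Let $N=2$ and $\sigma\in(0,1)$. Let $f_1,\dots,f_r$ be polynomials, orthonormal in $L^2(T)$, and let $\Sigma=\Id-(1-\sigma^2)\sum_jf_j\otimes f_j$. There is a constant $C$ such that, for every integer $n\geq2$, some law $\nu_n$ satisfies
\[
P_{\mu,\nu_n}\leq Cn^{14},\qquad\|\nu_n-\nu_\Sigma\|_{TV}\leq C(\log n)^{-1/2}.
\]
\end{proposition}
\nproof Put $\alpha=1-\sigma^2<1$. Choose $\chi_j\in C_c^\infty(\R^2)$, equal to $f_j$ on $T$, whose Gram matrix in $L^2(\R^2)$ is strictly less than $\alpha^{-1}\Id$. Fix $\kappa>0$ so large that the same holds for $h_j=\chi_j+\kappa^{-1}(\partial_1+\partial_2)\chi_j$. With $g(\xi,\eta)=\kappa/(\kappa+i(\xi+\eta))$, we have
\begin{equation}\label{gprop}
\Id-\alpha\sum_jh_j\otimes h_j\geq0,\qquad\Op(g)h_j=\chi_j,\qquad|1-g|^2+|g|^2=1 .
\end{equation}
The constants $C$ below do not depend on $n$.

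\textit{The filter.} Consider the probability density $k(t)=(t\log n)^{-1}1_{[n^{-2},n^{-1}]}(t)$ and its Fourier transform $m$. The support, the total variation and the $L^2$ norm of $k$ give
\begin{equation}\label{mprop}
|m|\leq1,\qquad|m(\xi)-1|\leq|\xi|/n,\qquad|m(\xi)|\leq Cn^2/|\xi|,\qquad\|m\|_2^2\leq Cn^2 .
\end{equation}
By Plancherel's theorem and the identity $\int|e^{ist}-1|^2s^{-2}ds=2\pi|t|$,
\begin{equation}\label{dirichlet}
\iint\frac{|m(\xi)-m(\xi')|^2}{|\xi-\xi'|^2}\,d\xi\,d\xi'=4\pi^2\int t\,k(t)^2dt=\frac{4\pi^2}{\log n}.
\end{equation}
Define $\psi(\xi,\eta)=g(\xi,\eta)m(\xi)m(\eta)$. Then $\psi=\hat K$, where $K$ is the convolution of $k\otimes k$ with an exponential law on the positive diagonal. In particular, $K$ is supported in the positive quadrant, and $\|K\|_2^2\leq Cn^4$. Since $m(\eta)=\overline{m(-\eta)}$,
\[
\psi=g\,|m(\xi)|^2+g\,m(\xi)\,\overline{\big(m(-\eta)-m(\xi)\big)} .
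\]
By (\ref{gprop}), $|1-tg|\leq1$ for $t\in[0,1]$. Hence
\[
|1-\psi|\leq1+\kappa\,\frac{|m(\xi)-m(-\eta)|}{|\xi+\eta|}.
\]
Together with $|1-\psi|\leq2$ and (\ref{dirichlet}), this gives
\begin{equation}\label{excess}
\big\|(|1-\psi|^2-1)_+\big\|_2\leq6\pi\kappa(\log n)^{-1/2}.
\end{equation}

\textit{The independent drift.} Let $U_0=[-n^{1/4},n^{1/4}]^2$ and $U_1=[-n^7,n^7]^2$. Define
\[
w=|g|^21_{U_0}+(1-|1-\psi|^2)_+1_{U_1\setminus U_0},\qquad\Delta=|1-\psi|^2+w-1 .
\]
On $U_0$, (\ref{gprop}) and (\ref{mprop}) give $|\Delta|\leq3|\psi-g|\leq6n^{-3/4}$, so $\int_{U_0}\Delta^2\leq C/n$. On $U_1\setminus U_0$ we have $\Delta=(|1-\psi|^2-1)_+$. Outside $U_1$ we have $|\Delta|\leq3|\psi|$, and by (\ref{mprop})
\[
\int_{\R^2\setminus U_1}|\psi|^2\leq2\|m\|_2^2\int_{|\xi|>n^7}|m|^2\leq C/n .
\]
With (\ref{excess}), we conclude that $\|\Delta\|_2\leq C(\log n)^{-1/2}$.

Put $S=J\Op(g1_{U_0})$ and $\tilde f_j=Sh_j=J\Op(1_{U_0})\chi_j$. As $\chi_j$ is smooth, $\|\tilde f_j-f_j\|_2\leq Cn^{-1/4}$. Since $[w]\geq SS^*$, (\ref{gprop}) gives
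\[
\Lambda:=[w]-\alpha\sum_j\tilde f_j\otimes\tilde f_j\ \geq\ S\Big(\Id-\alpha\sum_jh_j\otimes h_j\Big)S^*\ \geq\ 0 .
\]
Moreover $\tr\Lambda\leq\tr[w]\leq Cn^{14}$. Let $\omega$ be a centered Gaussian vector of $L^2(T)$ with covariance operator $\Lambda$.

\textit{The plan.} Let $\widetilde B$ be a white noise on $\R^2$, independent of $\omega$. For $z\in T$ set
\[
B_z=\widetilde B(1_{[0,z]}),\qquad u_z=\omega_z-\widetilde B(K(z-\cdot)),\qquad X_z=B_z+\int_{[0,z]}u,
\]
using a measurable version of $u$. Because of the support of $K$, $X_z$ depends only on $\omega$, on the noise outside $T$, and on the noise in $[0,z]$. By Lemma~\ref{lemind} the law of $(B,X)$ is causal. Its cost is $\tr\Lambda+\|K\|_2^2\leq Cn^{14}$. The law $\nu_n$ of $X$ is centered Gaussian, with covariance
\[
[\,|1-\psi|^2\,]+\Lambda=\Id+[\Delta]-\alpha\sum_j\tilde f_j\otimes\tilde f_j .
\]
This is within $C(\log n)^{-1/2}$ of $\Sigma$ in Hilbert-Schmidt norm, and (\ref{tv}) concludes. \nqed

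\subsection{Consequences}

\begin{theorem}\label{thmdense}
Let $N=2$. For every $\nu\ll\mu$ and $\eps>0$, there is a law $\nu'$ with $P_{\mu,\nu'}<\infty$ and $\|\nu'-\nu\|_{TV}\leq\eps$.
\end{theorem}
\nproof Let $(f_j)$ be an orthonormal basis of $L^2(T)$ made of polynomials, and let $F_j\in H$ satisfy $\dot F_j=f_j$. By martingale convergence and truncation, we may assume that the density of $\nu$ is a compactly supported function of the Wiener integrals of $f_1,\dots,f_r$. Then $\nu$ is the law of $B+\sum_{j\leq r}(Y_j-B(f_j))F_j$, where $Y$ is a bounded random vector, independent of $B$, with a Lebesgue density.

Replace $Y_j$ by $Y_j+\sigma B(f_j)$. The vector $(B(f_j))_{j\leq r}$ is independent of $B-\sum_{j\leq r}B(f_j)F_j$, so this amounts to convolving the density of $Y$ with a Gaussian kernel. For small $\sigma$ it changes the law by at most $\eps/2$. The new law is that of $X'+\sum_jY_jF_j$, where $X'$ has the law $\nu_\Sigma$ of Proposition~\ref{propupper} and is independent of $Y$. Now take the pair $(B,X)$ constructed there, independent of $Y$, with $n$ large. The law of $(B,X+\sum_jY_jF_j)$ is causal and has finite cost, and its second marginal is within $\eps$ of $\nu$. \nqed

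For $N=1$ the same statement follows from (\ref{entro}), by truncating the density. For $N\geq3$ it is false, by Theorem~\ref{thmsets}. We end with the cost of the approximation for the targets $\nu_\sigma$.

\begin{theorem}\label{thmrate}
Fix $\sigma\in(0,1)$, and let $P^\eps=\inf\{P_{\mu,\nu}\ |\ \|\nu-\nu_\sigma\|_{TV}\leq\eps\}$. There are $c,C,\eps_0>0$, depending only on $\sigma$ and $N$, such that for $0<\eps<\eps_0$:
\begin{enumerate}[(i)]
\item if $N=2$, then $\exp(c\eps^{-2})\leq P^\eps\leq\exp(C\eps^{-2})$;
\item if $N\geq3$, then $P^\eps=+\infty$.
\end{enumerate}
\end{theorem}
\nproof Proposition~\ref{proplower} gives (ii) and the lower bound in (i). For the upper bound, apply Proposition~\ref{propupper} with $r=1$ and $f_1=1$, so that $\nu_\Sigma=\nu_\sigma$, and take $\log n$ of order a large constant times $\eps^{-2}$. \nqed

\end{document}
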